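# Learned Features for Conditional Counterfactual Mean Embeddings: Exact Rates and a Least-Squares Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of conditional counterfactual mean embeddings (CCME) regress an RKHS-valued pseudo-outcome on learned features. Their known error bounds worsen with the dimension of the outcome, and the bound for the Deep Feature estimator is never faster than $n^{-1/4}$. We determine, up to logarithms, what this approach can achieve. When the conditional density is smooth in the covariates, the Deep Feature and Neural-Kernel estimators are minimax optimal in every outcome dimension. When the covariates can instead move probability mass, there is a sharp transition at the smoothness of the outcome kernel. Beyond it, these estimators and kernel ridge regression are polynomially suboptimal for every architecture and every rotation-invariant penalty. We find the best exponent available to this whole family and the minimax exponent. The latter is attained by a doubly robust estimator that trains one network for each outcome bandwidth.

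## 1 Introduction

A treatment can change the spread, the tails or the number of modes of an outcome without changing its mean. To see how such effects vary with covariates $V\in\mathbb R^{d_v}$, one needs the law of the counterfactual $Y^1\in\mathbb R^{d_y}$ given $V$. The CCME represents this law as a function $\mu$ with values in a reproducing kernel Hilbert space (RKHS).

Anancharoenkij and Ponnoprat [AP26] estimate $\mu$ by penalized least squares on a doubly robust pseudo-outcome. They study Ridge Regression, Deep Feature [Xu21] and Neural-Kernel [SFS24] estimators, assuming that the conditional density has $r$ derivatives in $v$. Ridge Regression attains the squared error $n^{-2r/(2r+d_v)}$. Their neural bounds are generally slower. For a fixed Matérn smoothness and large $d_y$, the two exponents fall below $1/8$ and $1/3$, however large $r$ is. They attribute the gap between the neural estimators to learning an infinite-dimensional output layer, and they leave lower bounds open.

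Two questions follow. Is there a real price for learning features with an infinite-dimensional response? And is there a limit on what learned features can do? The second question matters when the outcome is concentrated on a set that moves with $v$, as is plausible for images. No smooth density exists in that case.

**Contribution.** We answer both questions. Our results also cover ordinary conditional mean embeddings.

1. **Dimension-Free Rates for Neural Estimators:** The cost of an RKHS-valued network is that of the same network with one output (Theorem 1). Both neural estimators are therefore minimax optimal in the model of [AP26], and in larger models with an unknown low-dimensional index (Theorem 2).

2. **A Barrier for Least-Squares Feature Learning:** Suppose that conditional expectation maps $C^s$ into $C^r$, the index has dimension $d$, and the kernel is Matérn with smoothness $\nu<s$. Then no choice of features improves on $n^{-2r\nu/(2r\nu+sd)}$, and this rate is attained (Theorem 4).

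3. **The Minimax Rate and an Optimal Estimator:** The minimax rate in the same model is $n^{-2r/(2r+d)}+n^{-2r\nu/(sd)}$, which is polynomially faster. A doubly robust *Multi-Bandwidth* estimator attains it (Theorem 3).

## 2 Background and Notations

### 2.1 Problem Setup

The data are $2n$ independent copies of $Z=(X,A,Y)$, where $A\in\{0,1\}$ and $Y=AY^1+(1-A)Y^0\in\mathcal Y$. The variable $V\in\mathcal V\subset[0,1]^{d_v}$ is a known function of $X$. Its law $P_V$ is arbitrary.

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$, feature map $\phi$, and $k(y,y)\le B_k$. The target and the risk are
$$\mu(v)=\mathbb E[\phi(Y^1)\mid V=v],\qquad \mathcal E(\widehat\mu)=\mathbb E\|\widehat\mu(V)-\mu(V)\|^2,$$
where $V$ is a new draw.

Constants in $\lesssim$ and $\asymp$ may depend on $d_v$ and on the parameters in the assumptions. They never depend on $n$, $d_y$, $B_k$ or $P_V$. The symbol $\lesssim_{\log n}$ also hides a fixed power of $\log n$. Bounds are stated for large $n$, and suprema are assumed measurable.

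### 2.2 Matérn Kernels

The Matérn kernel with smoothness $\nu>0$ is a scale mixture of Gaussian kernels:
$$k(y,y')=\mathbb E\exp\left(-\frac{\|y-y'\|^2}{2U}\right),\qquad U\sim\chi^2_{2\nu}.\tag{1}$$
The Laplace kernel has $\nu=1/2$. Let $I_0=(1/4,\infty)$ and $I_j=(4^{-j-1},4^{-j}]$ for $j\ge1$. Restricting the expectation in (1) to $U\in I_j$ gives a kernel $k_j$ on $\mathbb R^{d_y}$, with RKHS $\mathcal H_j$ and feature map $\phi_j$. Then
$$k=\sum_{j\ge0}k_j,\qquad B_j:=k_j(y,y)\lesssim4^{-j\nu}.$$
The map $\phi(y)\mapsto(\phi_j(y))_j$ extends to an isometry $\iota:\mathcal H\to\bigoplus_j\mathcal H_j$. Its adjoint is summation.

## 3 The Meta-Estimator

Following [AP26], split the data into folds $\mathcal D_0$ and $\mathcal D_1$ of size $n$.

**Stage 1.** Use $\mathcal D_0$ to estimate $\pi(x)=\mathbb P(A=1\mid X=x)$ and $\mu_0(x)=\mathbb E[\phi(Y)\mid X=x,A=1]$.

**Stage 2.** On $\mathcal D_1$, form
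$$\xi_i=\frac{A_i}{\widehat\pi(X_i)}\big(\phi(Y_i)-\widehat\mu_0(X_i)\big)+\widehat\mu_0(X_i).$$
Given a class $\mathcal F$ and a penalty $\Lambda\ge0$, let $\widehat\mu\in\mathcal F$ minimize, to within $B_k/n$,
$$\frac1n\sum_{i=1}^n\|f(V_i)-\xi_i\|^2+\Lambda(f).\tag{2}$$

**Assumption 1.** We have $Y^1\perp A\mid X$. For some $\varepsilon>0$, both $\pi$ and $\widehat\pi$ take values in $[\varepsilon,1]$. Moreover, $\|\widehat\mu_0(x)\|^2\le B_k$.

The last condition can be enforced by projection. Taking $\pi=\widehat\pi=1$ gives the ordinary conditional mean embedding problem. The first stage enters our bounds through
$$\mathcal R^2:=\mathbb E\big[(\widehat\pi-\pi)^2(X)\,\|(\widehat\mu_0-\mu_0)(X)\|^2\big]\le\min\{4B_k\mathcal R_\pi^2,\ \mathcal R_{\mu_0}^2\},$$
where $\mathcal R_\pi^2$ and $\mathcal R_{\mu_0}^2$ are the two mean squared errors. Thus $\mathcal R$ is small if either nuisance estimator is accurate.

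## 4 Four Estimators

### 4.1 Ridge Regression, Deep Feature and Neural-Kernel Estimators

Ridge Regression uses the RKHS of an operator-valued kernel $k_{\mathcal V}\,\mathrm{Id}$ and penalizes the squared norm. The Deep Feature (DF) estimator uses $f=C\psi_\theta$, where $\psi_\theta:\mathcal V\to\mathbb R^M$ is a network and $C:\mathbb R^M\to\mathcal H$ is linear. Its penalty is $\lambda\|C\|_{\rm HS}^2$, minimized over representations of $f$. The Neural-Kernel (NK) estimator uses $f=\sum_{l\le M}(\psi_\theta)_l\,\phi(\widetilde y_l)$ for fixed grid points $\widetilde y_l$, without a penalty.

**Definition 1.** A meta-estimator with deterministic $(\mathcal F,\Lambda)$ is *invariant* if there is a closed subspace $\mathcal H_\circ\subset\mathcal H$ with the following properties. Every $f\in\mathcal F$ takes values in $\mathcal H_\circ$. For every orthogonal map $O$ of $\mathcal H_\circ$, we have $Of\in\mathcal F$ and $\Lambda(Of)=\Lambda(f)$.

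All three estimators are invariant, with $\mathcal H_\circ=\operatorname{span}\{\phi(\widetilde y_l)\}$ for NK. The DF estimator stays invariant under any class of features, any penalty on $\theta$, nuclear or group-lasso penalties on $C$, and bounds on $\sup_v\|f(v)\|$.

For the upper bounds we make the following choices.

- The network is a fully connected ReLU network. It has $\lceil\log^3n\rceil$ hidden layers of width $\lceil\log^3n\rceil$, one further hidden layer of width $N$, and an affine output layer.
- Both classes are restricted by $\sup_v\|f(v)\|\le\sqrt{B_k}\log n$.
- For DF, $M=N$, $\sup_v\|\psi_\theta(v)\|\le1$ and $0\le\lambda\le n^{-c_0}$, where $c_0$ is a sufficiently large constant.
- For NK, every $\phi(y)$ lies within $\sqrt{B_k/n}$ of $\mathcal H_\circ$. Such a grid exists when $\mathcal Y$ is compact and $k$ is continuous.

### 4.2 Multi-Bandwidth Estimator

Let $k$ be a Matérn kernel and $J=\lceil\nu^{-1}\log_4n\rceil$. Let $\widehat\mu_{0,j}$ be the $j$-th component of $\iota\widehat\mu_0$, projected onto the ball of radius $\sqrt{B_j}$. If $\widehat\mu_0$ is a weighted sum of features, this component is the same sum with $\phi_j$ in place of $\phi$.

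For each $j\le J$, compute the DF estimator $\widehat\mu^{(j)}$ with kernel $k_j$, nuisances $(\widehat\pi,\widehat\mu_{0,j})$ and its own width $N_j$. Set
$$\widehat\mu_{\rm MB}=\sum_{j=0}^J\widehat\mu^{(j)}.$$
Fine outcome scales vary quickly with $v$ but carry little noise, so they receive wider networks. This estimator is not invariant. Related work is discussed in Appendix A.

## 5 Theoretical Analysis

### 5.1 Meta-Estimator

**Theorem 1 (Dimension-Free Oracle Inequality).** *Let Assumption 1 hold. Suppose that, for each fixed $g\in\mathcal H$, the scalar class $\{\langle f(\cdot),g\rangle:f\in\mathcal F\}$ has pseudo-dimension at most $D$, where $D\ge1$. Then*
$$\mathbb E\min\{\|\widehat\mu(V)-\mu(V)\|^2,B_k\}\lesssim\mathbb E\inf_{f\in\mathcal F}\big\{\|f-\mu\|_{L_2(P_V)}^2+\Lambda(f)\big\}+\frac{B_kD\log^2n}{n}+\mathcal R^2 .$$
*The constant depends only on $\varepsilon$. The pair $(\mathcal F,\Lambda)$ may depend on data independent of $\mathcal D_1$.*

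The minimum on the left can be dropped after projecting $\widehat\mu(v)$ onto the ball of radius $\sqrt{B_k}$. For the classes of Section 4.1, it can be dropped at the cost of a factor $\log^2n$.

For DF and NK, $\langle f(\cdot),g\rangle$ is a network with the same hidden layers and one output. If that network has $W$ parameters and $L$ layers, then $D\lesssim WL\log W$ [BHLM19].

**Remark 1.** Theorem 1 also applies to the equal-width networks of [AP26]. With their approximation lemmas and a small $\lambda$, it gives the projected DF estimator the rates that they prove for NK.

### 5.2 Smooth Conditional Densities

**Assumption 2.** Let $1\le d\le d_v$ and $1\le q<\infty$, and let $r>d/q$ be an integer. There is an unknown affine map $\ell:\mathcal V\to[0,1]^d$ such that $Y^1$ given $V=v$ has density $y\mapsto u_y(\ell(v))$ with respect to a $\sigma$-finite measure $\mathfrak m$, and
$$\int\|u_y\|_{W^{r,q}([0,1]^d)}\,\mathrm d\mathfrak m(y)\le R.$$

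The assumptions of [AP26] imply this with $q=2$ and $d=d_v$, by Sobolev extension and the Cauchy–Schwarz inequality.

**Theorem 2.** *Under Assumptions 1 and 2, for any bounded kernel, the DF and NK estimators with $N\asymp n^{d/(2r+d)}$ satisfy*
$$\mathcal E(\widehat\mu)\lesssim_{\log n}B_k\,n^{-\frac{2r}{2r+d}}+\mathcal R^2.$$

For a binary outcome the problem is scalar regression, so the exponent is optimal [Sto82]. The theorem includes $q<2$ and $d<d_v$. In these regimes linear estimators, such as Ridge Regression with a fixed kernel, are known to be suboptimal even for scalar responses [DJ98, SN21].

### 5.3 Conditional Laws That Move Mass

From now on, $k$ is the Matérn kernel (1) and $\mathcal Y=[0,1]^{d_y}$. For $t>0$, let $l=\lceil t\rceil-1$. The $C^t$ norm is the largest of the sup norms of the derivatives up to order $l$ and the $(t-l)$-Hölder constant of the $l$-th derivative. Derivatives are measured in operator norm, and the $C^0$ norm is the sup norm.

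**Assumption 3.** Let $1\le d\le d_v$, $r>0$, $s\ge0$ and $R\ge2$. There are an unknown affine map $\ell:\mathcal V\to[0,1]^d$ and laws $(P_z)_{z\in[0,1]^d}$ such that $Y^1\mid V=v\sim P_{\ell(v)}$ and
$$\Big\|z\mapsto\int g\,\mathrm dP_z\Big\|_{C^r}\le R\|g\|_{C^s}\qquad\text{for all }g\in C^s(\mathbb R^{d_y}).$$

The case $s=0$ covers densities that are uniformly $C^r$ in $z$. The case $r=s=1$ covers laws that are Lipschitz in Wasserstein distance. The case $r=s\ge1$ covers all structural equations $Y^1=G(\ell(V),\epsilon)$ with independent noise and $G(\cdot,\epsilon)$ uniformly bounded in $C^r$.

For lower bounds, let $\mathcal P$ consist of the laws satisfying Assumption 3 with $X=V$, $\mathcal V=[0,1]^{d_v}$, and treatment assigned independently with a known probability $\pi_0\in[\varepsilon,1]$. With $1/0=\infty$, define
$$\alpha_*=\min\Big\{\frac{2r}{2r+d},\ \frac{2r\nu}{sd}\Big\},\qquad \alpha_{\rm LS}=\min\Big\{\frac{2r}{2r+d},\ \frac{2r\nu}{2r\nu+sd}\Big\}.$$

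**Theorem 3 (Minimax Rate).**

1. *Under Assumptions 1 and 3, the widths $N_j\asymp\min\{n,(4^{js}n)^{d/(2r+d)}\}$ give*
$$\mathcal E(\widehat\mu_{\rm MB})\lesssim_{\log n}n^{-\alpha_*}+\mathcal R^2.$$
2. *Every estimator based on the data satisfies $\sup_{\mathcal P}\mathcal E(\widehat\mu)\gtrsim n^{-\alpha_*}$, even if $V$ is known to be uniform.*

**Theorem 4 (Exact Rate of Least-Squares Feature Learning).**

1. *Under Assumptions 1 and 3, the DF and NK estimators with $N\asymp n^{1-\alpha_{\rm LS}}$ satisfy $\mathcal E(\widehat\mu)\lesssim_{\log n}n^{-\alpha_{\rm LS}}+\mathcal R^2$.*
2. *Let $s>\nu$ and $\widehat\pi=\pi$, and let $\widehat\mu_0$ be either $0$ or the true $\mu_0$. Every invariant meta-estimator satisfies*
$$\sup_{\mathcal P}\mathcal E(\widehat\mu)\gtrsim n^{-\alpha_{\rm LS}},$$
*with a constant that does not depend on $(\mathcal F,\Lambda)$.*
3. *Let $s>\nu$, $\nu<1$ and $\widehat\pi=\pi_0=1$. Consider DF with any class of feature maps, any penalty on $\theta$, and the unconstrained ridge solution for $C$. Over the laws in $\mathcal P$ with uniform $V$, the supremum of $\mathbb E\,n^{-1}\sum_i\|\widehat\mu(V_i)-\mu(V_i)\|^2$ is $\gtrsim n^{-\alpha_{\rm LS}}$.*

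Part 2 uses a discrete $V$. Part 3 shows that the barrier persists under a continuous design. Part 2 rests on the following inequality, which holds for any vector-valued regression.

**Proposition 1.** *Let $P_+$ and $P_-$ be finitely supported laws in the ball of radius $B\ge1$ of a Hilbert space, with means $m\pm b$. Let $b^\perp$ be the component of $b$ orthogonal to $m$. Suppose that some unit vector $u\perp m$ has $\operatorname{Var}_{P_\pm}\langle\xi,u\rangle\ge\gamma^2>0$.*

*Let $V$ be uniform on $K\le n$ points $v_c$, where $\|b\|^2\le K/n$. For $\omega\in\{\pm1\}^K$, let $\xi\mid V=v_c\sim P_{\omega_c}$. Suppose that $\widehat f$ minimizes (2) to within $1/n$, and that $(\mathcal F,\Lambda)$ is invariant under all orthogonal maps. Then, for some $c(B,\gamma)>0$,*
$$\max_\omega\Big(\mathbb E_\omega\big\|\widehat f(V)-\mathbb E_\omega[\xi\mid V]\big\|^2\Big)^{1/2}\ge c(B,\gamma)\|b^\perp\|-\|b\|^2\sqrt{\frac nK}-\frac1{\sqrt{nK}}.$$

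Unlike Assouad's lemma, Proposition 1 does not require $P_+$ and $P_-$ to be hard to distinguish. A class that can express a sign pattern in the direction $b$ can also express it in the noisy direction $u$, where least squares rewards it more.

**Discussion of the rates.** The exponents are as follows. None depends on $d_y$.

| Regime | Best invariant estimator | Minimax |
|---|---|---|
| $s\le\nu$ | $2r/(2r+d)$ | $2r/(2r+d)$ |
| $\nu<s\le\nu(1+2r/d)$ | $2r\nu/(2r\nu+sd)$ | $2r/(2r+d)$ |
| $s>\nu(1+2r/d)$ | $2r\nu/(2r\nu+sd)$ | $2r\nu/(sd)$ |

Invariant least squares thus has the optimal exponent if and only if $s\le\nu$. For example, take the Laplace kernel, $d=1$ and $r=s\ge1$. Invariant estimators cannot beat $n^{-1/2}$, whereas the minimax rate $n^{-2r/(2r+1)}$ approaches $n^{-1}$ as $r$ grows.

**Remark 2.** The widths can be selected without knowing $r$, $s$ or $d$. Take $\lambda=0$, fit every width that is a power of two up to $n$, and choose among the fits by least squares on a third fold. For $\widehat\mu_{\rm MB}$, do this separately for each $j$. Theorem 1, applied to the finite class of fits, preserves all our upper bounds.

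## 6 Conclusion

Learning an infinite-dimensional output layer has no polynomial statistical cost. The real limitation of the three existing estimators is that they treat all directions of the RKHS alike. Training one network per bandwidth removes it.

Our results concern approximate global minimizers, not gradient descent. The upper bounds carry logarithms and use one wide hidden layer. We do not claim that the nuisance term is optimal. Under a continuous design, the barrier is proved only for the in-sample error and $\nu<1$.

## References

[AP26] T. Anancharoenkij, D. Ponnoprat. Conditional counterfactual mean embeddings: Doubly robust estimation and learning rates. arXiv:2602.04736, 2026.

[BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[BM93] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.

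[BS67] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[Cha14] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[DJ98] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[JLBY23] J. Jin, Y. Lu, J. Blanchet, L. Ying. Minimax optimal kernel operator learning via multilevel training. *ICLR*, 2023.

[Kim25] J. Kim, D. Meunier, A. Gretton, T. Suzuki, Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. *ICLR*, 2025.

[LMMG22] Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

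[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[PM22] J. Park, K. Muandet. Towards empirical process theory for vector-valued functions: Metric entropy of smooth function classes. arXiv:2202.04415, 2022.

[PMK26] S. Park, K.-S. Moon, H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

[SFS24] E. Shimizu, K. Fukumizu, D. Sejdinovic. Neural-kernel conditional mean embeddings. *ICML*, 2024.

[SHSF09] L. Song, J. Huang, A. Smola, K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

[SN21] T. Suzuki, A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*, 2021.

[Sto82] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

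[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Xu21] L. Xu, Y. Chen, S. Srinivasan, N. de Freitas, A. Doucet, A. Gretton. Learning deep features in instrumental variable regression. *ICLR*, 2021.

[Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## Appendix A: Related Work

The closest work is [AP26], from which we take the meta-estimator, its three instances and the treatment of the nuisance error. The ridge estimator of conditional mean embeddings goes back to [SHSF09], and [LMMG22] prove it optimal under Hilbert–Schmidt source conditions. Those conditions are themselves invariant under rotations of $\mathcal H$, so they do not conflict with Theorem 4.

For learned features, [Kim25] prove optimality in instrumental variable regression, where the target is scalar. The entropy bounds of [PM22] for vector-valued classes depend on the complexity of the output set. Conditional distribution estimation in Wasserstein loss, where the outcome dimension does affect the rate, is studied in [PMK26].

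Least squares is known to be suboptimal over particular classes [BM93, Cha14]. Theorem 4 instead fixes the statistical model and rules out all invariant classes and penalties at once. The idea of regularizing different output frequencies differently appears in the multilevel method of [JLBY23] for linear operators. The Multi-Bandwidth estimator applies that idea to conditional laws and learned features.

Our upper bounds combine established tools: Gaussian averaging in the style of Marcinkiewicz and Zygmund, offset Rademacher bounds [LRS15], adaptive partitions [BS67], and ReLU multiplication [Yar17].

## Appendix B: Proof of the Upper Bound for the Meta-Estimator (Theorem 1)

### B.1 Preliminary Lemma

Throughout, $\epsilon_i$ are independent uniform signs. By [Hau95, Corollary 3], a $[0,1]$-valued class of pseudo-dimension at most $D$ has, for every probability measure, an $L_1$-cover of radius $t$ consisting of at most $e(D+1)(2e/t)^D$ of its members.

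**Lemma 1.** *Let $\mathcal X\subset\mathbb R^n$ have pseudo-dimension at most $D$, and let $|a_i|\le T$. For either of the sums*
$$\Sigma(x)=\sum_i\big(2\epsilon_ia_ix_i-x_i^2/2\big),\qquad \Sigma(x)=\sum_i(3\epsilon_i-1)\min\{x_i^2,T^2\},$$
*we have $\mathbb E\sup_{x\in\mathcal X}\Sigma(x)_+\lesssim T^2D\log n$.*

*Proof.* Assume $T>0$. Clipping each $x_i$ to $[-2T,2T]$ decreases no summand and does not increase the pseudo-dimension. On this interval, each summand is $8T$-Lipschitz. The covering bound gives a subset $\mathcal X'$ with $\log|\mathcal X'|\lesssim D\log n$ that approximates every clipped $x$ to within $4T$ in $\ell_1$. Replacing $\mathcal X$ by $\mathcal X'$ therefore costs at most $32T^2$.

For fixed $x$, the inequality $\mathbb Ee^{t\epsilon_i}\le e^{t^2/2}$ gives $\mathbb Ee^{\Sigma(x)/(5T^2)}\le1$. Hence $\mathbb E\max_{\mathcal X'}\Sigma_+\le5T^2\log(1+|\mathcal X'|)$. ∎

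### B.2 Proof of the Bound

Condition on all data other than $\mathcal D_1$. Put $B=2\sqrt{B_k}/\varepsilon$, so that $\|\xi_i\|\le B$. Define
$$\widetilde\mu(v)=\mathbb E[\xi_1\mid V_1=v],\qquad \zeta_i=\xi_i-\widetilde\mu(V_i),\qquad \delta_f=f-\widetilde\mu .$$

**Step 1: Gaussian projections.** Let $(e_l)$ be an orthonormal basis of $\mathcal H$, and let $g_p=\sum_{l\le p}\mathcal N_le_l$ with independent standard normal $\mathcal N_l$. For $x,x'\in\mathcal H$,
$$\langle x,x'\rangle=\lim_p\mathbb E\langle x,g_p\rangle\langle x',g_p\rangle,$$
$$\varpi(x):=\mathbb E\min\{\|x\|^2\mathcal N_1^2,B^2\}=\lim_p\mathbb E\min\{\langle x,g_p\rangle^2,B^2\}.$$
Since $\mathbb P(|\mathcal N_1|\ge1)>0.3$, we have $0.3\min\{\|x\|^2,B^2\}\le\varpi(x)\le\|x\|^2$. Define
$$T_1=\sup_f\Big[\sum_i\big(2\langle\delta_f(V_i),\zeta_i\rangle-\tfrac12\|\delta_f(V_i)\|^2\big)\Big]_+,$$
$$T_2=\sup_f\Big[n\int\varpi(\delta_f)\,\mathrm dP_V-2\sum_i\varpi(\delta_f(V_i))\Big]_+.$$
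Let $T_1(g)$ and $T_2(g)$ be the same suprema with $\langle x,x'\rangle$ replaced by $\langle x,g\rangle\langle x',g\rangle$, and $\varpi(x)$ by $\min\{\langle x,g\rangle^2,B^2\}$. A supremum of averages is at most the average of the suprema. Fatou's lemma then yields
$$\mathbb ET_j\le\liminf_p\mathbb ET_j(g_p),\qquad j=1,2.$$

**Step 2: The scalar suprema.** For fixed $g$, the vectors $x=(\langle\delta_f(V_i),g\rangle)_i$ form a set of pseudo-dimension at most $D$.

Let $\xi_i'$ be independent copies of $\xi_i$ given the $V_i$. Symmetrization bounds $\mathbb ET_1(g)$ by the first expression in Lemma 1, with $a_i=\langle\xi_i-\xi_i',g\rangle$. For $g=g_p$, each $a_i$ is conditionally Gaussian with variance at most $4B^2$. Thus $\mathbb E\max_ia_i^2\lesssim B^2\log n$, and $\mathbb ET_1\lesssim B^2D\log^2n$.

For $T_2(g)$, write $q_i=\min\{x_i^2,B^2\}$, and let $q_i'$ be the same quantity on an independent sample. Exchanging the two samples at random turns $q_i'-2q_i$ into
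$$\tfrac12(3\epsilon_i-1)q_i'+\tfrac12(-3\epsilon_i-1)q_i.$$
The second expression in Lemma 1 gives $\mathbb ET_2\lesssim B^2D\log n$.

**Step 3: The basic inequality.** Compare the value of (2) at $\widehat\mu$ with its value at a fixed $f\in\mathcal F$. Since $\mathbb E\langle\delta_f(V_i),\zeta_i\rangle=0$ and $\Lambda\ge0$,
$$\frac1{2n}\mathbb E\sum_i\|\delta_{\widehat\mu}(V_i)\|^2\le\|\delta_f\|_{L_2(P_V)}^2+\Lambda(f)+\frac{B_k+\mathbb ET_1}{n}.\tag{3}$$
By the definition of $T_2$,
$$0.3\,\mathbb E\min\{\|\delta_{\widehat\mu}(V)\|^2,B^2\}\le\frac2n\mathbb E\sum_i\|\delta_{\widehat\mu}(V_i)\|^2+\frac{\mathbb ET_2}{n}.\tag{4}$$

**Step 4: The nuisance error.** Ignorability gives
$$\widetilde\mu(V)-\mu(V)=\mathbb E\big[(1-\pi/\widehat\pi)(X)\,(\widehat\mu_0-\mu_0)(X)\mid V\big].$$
After averaging over $\mathcal D_0$, its mean squared norm is at most $\mathcal R^2/\varepsilon^2$. Combine (3) and (4), and replace $\widetilde\mu$ by $\mu$ on both sides using the triangle inequality. ∎

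## Appendix C: Proof of the Upper Bound for the Neural Estimators (Theorem 2)

### C.1 Notations and Setup

For a closed dyadic cube $Q\subset[0,1]^d$ of side $h$, let $I_Q$ be tensor Lagrange interpolation at equispaced nodes, with degree $\lceil r\rceil$ in each variable. Write $|D^rf|$ for the sum of the absolute values of the derivatives of order $r$. The standard scalar estimates bound $\|f-I_Qf\|_{L_\infty(Q)}$ by a constant times each of
$$\|f\|_\infty,\qquad h^r\|f\|_{C^r},\qquad h^{r-d/q}\big\||D^rf|\big\|_{L_q(Q)}.\tag{5}$$
The last is the Bramble–Hilbert bound, valid for integer $r>d/q$. The operator $I_Q$ commutes with $f\mapsto\langle f,g\rangle$. We can therefore use (5) for $\mathcal H$-valued maps by taking a supremum over unit vectors $g$.

### C.2 Preliminary Lemma

**Lemma 2.** *Let Assumption 1 hold, and let $\mu=F\circ\ell$, where $\ell:\mathcal V\to[0,1]^d$ is affine and $\sup\|F\|\lesssim\sqrt{B_k}$. Let $N\lesssim n$. Suppose that $[0,1]^d$ is partitioned into at most $N/(\lceil r\rceil+1)^d$ dyadic cubes, of levels $O(\log n)$, on each of which $\|F-I_QF\|\le\delta$. Then the DF and NK estimators satisfy*
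$$\mathcal E(\widehat\mu)\lesssim_{\log n}\delta^2+\frac{B_kN}{n}+\mathcal R^2.$$

*Proof.* The scalar networks have $W\lesssim_{\log n}N$ parameters. By Theorem 1, it suffices to find a member of the class whose squared error plus penalty is $O(\delta^2+B_k/n)$.

*Gates.* Let $T(x)=2\min\{x,1-x\}$, and let $T^l$ be its $l$-th iterate. By induction, each closed dyadic cube $Q$ of level $j$ has an address $(a_{il})_{i\le d,\,0\le l<j}$, with $a_{il}\in\{0,1\}$, such that
$$Q=\big\{z:\ T^l(z_i)\in[a_{il}/2,(a_{il}+1)/2]\text{ for all }i,l\big\}.$$
For small $\eta>0$, let $\beta_{il}(z)$ equal $0$ if $T^l(z_i)\le1/2-\eta$, equal $1$ if $T^l(z_i)\ge1/2$, and interpolate linearly between these values. Set
$$G_Q=\Big(1-\sum_{i,l}|\beta_{il}-a_{il}|\Big)_+.$$
The gates have three properties.

- We have $G_Q\le\prod_{i,l}(1-|\beta_{il}-a_{il}|)$. This product is the probability that independent Bernoulli$(\beta_{il})$ variables spell the address of $Q$. These events are disjoint, so $\sum_QG_Q\le1$.
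- By compactness, $\{G_Q>0\}$ lies in any given neighborhood of $Q$ once $\eta$ is small.
- For fixed $z$ and small enough $\eta$, every $\beta_{il}(z)$ is $0$ or $1$. Then exactly one gate equals $1$, and its cube contains $z$.

Consequently, $F_\eta=\sum_QG_Q\,I_QF$ has norm $O(\sqrt{B_k})$ everywhere for small $\eta$. By dominated convergence, we can fix $\eta$ so that $\|F_\eta\circ\ell-\mu\|_{L_2(P_V)}^2\le\delta^2+B_k/n$.

*The network.* Write $F_\eta(z)=\sum_{Q,\alpha}c_{Q,\alpha}z^\alpha G_Q(z)$. There are at most $N$ terms, and $\|c_{Q,\alpha}\|\le\sqrt{B_k}\,n^{O(1)}$. Since $z^\alpha\ge0$, each $z^\alpha G_Q$ is the positive part of a linear combination of $z^\alpha$ and the $z^\alpha\beta_{il}$. The coefficients of this combination have total size $O(\log n)$.

Across all cubes there are only $O(\log n)$ such products, each with a bounded number of factors in $[0,1]$. The numbers $z=\ell(v)$ and $\beta_{il}$ are computed exactly by $O(\log n)$ ReLU units. By [Yar17, Proposition 3], $O(\log(1/t))$ units approximate multiplication on a bounded square to accuracy $t$. Hence $O(\log^2n)$ units compute all the products to accuracy $n^{-c}$, for any fixed $c$. These units fit into the narrow layers, with spare units carrying values forward.

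The wide layer then computes every $z^\alpha G_Q$ to accuracy $O(n^{-c}\log n)$. Let $\psi$ be its output divided by $2\sqrt N$, and let $C$ have columns $2\sqrt N\,c_{Q,\alpha}$. For large $c$ and $c_0$,
$$\sup\|\psi\|\le1,\qquad \sup\|C\psi-F_\eta\circ\ell\|^2\le B_k/n,\qquad \lambda\|C\|_{\rm HS}^2\le B_k/n.$$
This proves the claim for DF. The projection of $C\psi$ onto $\mathcal H_\circ$ belongs to the NK class, and its error is larger by at most $\sqrt{B_k/n}$. ∎

### C.3 Proof of the Bound

Put $F=\int\phi(y)u_y\,\mathrm d\mathfrak m(y)$ and $H=\int|D^ru_y|\,\mathrm d\mathfrak m(y)$. Sobolev embedding gives $\sup\|F\|\lesssim\sqrt{B_k}$, and Minkowski's inequality gives $\|H\|_q\lesssim1$. For unit $g$, we have $|D^r\langle F,g\rangle|\le\sqrt{B_k}H$. With $a=rq/d-1>0$, (5) yields
$$\sup_Q\|F-I_QF\|\lesssim\sqrt{B_k}\Big(|Q|^a\int_QH^q\Big)^{1/q}.$$
As in [BS67], start from $[0,1]^d$ and subdivide each cube for which $|Q|^a\int_QH^q>N_1^{-a-1}\|H\|_q^q$. At level $j$, the number of subdivided cubes is at most
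$$\min\{2^{jd},\ N_1^{a+1}2^{-jda}\}.$$
The procedure therefore ends with $O(N_1)$ cubes of levels $O(\log N_1)$. On each of them the error is $O(\sqrt{B_k}N_1^{-r/d})$. Apply Lemma 2, with $N_1$ a small constant multiple of $N$. ∎

## Appendix D: Proof of the Upper Bounds in Theorems 3 and 4

Let $F(z)=\int\phi\,\mathrm dP_z$ and $F_j(z)=\int\phi_j\,\mathrm dP_z$, so that $\iota F=(F_j)_j$.

**Lemma 3.** *Under Assumption 3, every cube $Q$ of side $h$ satisfies*
$$\sup_Q\|F_j-I_QF_j\|^2\lesssim B_j\min\{1,4^{js}h^{2r}\}.$$

*Proof.* For a unit vector $e\in\mathbb R^{d_y}$, differentiating $k_j$ gives
$$\|\partial_e^l\phi_j(y)\|^2=(2l-1)!!\ \mathbb E[U^{-l};\,U\in I_j]\le C_lB_j4^{jl}.$$
By polarization, every unit $g\in\mathcal H_j$ has $\|D^lg\|_\infty\le C_l'\sqrt{B_j}\,2^{jl}$, with constants free of $d_y$. Interpolating between consecutive orders gives $\|g\|_{C^s}\lesssim\sqrt{B_j}\,2^{js}$. Hence $\langle F_j,g\rangle$ has $C^r$ norm $O(\sqrt{B_j}\,2^{js})$ and sup norm at most $\sqrt{B_j}$. Now use (5). ∎

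**Proof of Theorem 4(1).** Use a uniform dyadic partition with side $h\asymp N^{-1/d}$. Since $\iota$ is an isometry,
$$\sup_Q\|F-I_QF\|^2\lesssim\sum_j4^{-j\nu}\min\{1,4^{js}h^{2r}\}\lesssim h^{2r\min\{1,\nu/s\}}\log(2/h).$$
Lemma 2 with $N\asymp n^{1-\alpha_{\rm LS}}$ gives the claim. ∎

**Proof of Theorem 3(1).** Let $\mathcal R_j^2$ be the nuisance term for $k_j$. The $j$-th component of $\iota\mu_0$ lies in the ball of radius $\sqrt{B_j}$, so projection onto this ball does not increase the error. Therefore $\sum_j\mathcal R_j^2\le\mathcal R^2$.

Put $x_j=(4^{js}n^{-2r/d})^{d/(2r+d)}$, so that $N_j/n\asymp\min\{1,x_j\}$. Lemmas 2 and 3 give, uniformly in $j\le J$,
$$\mathbb E\|\widehat\mu^{(j)}(V)-F_j(\ell(V))\|_{\mathcal H_j}^2\lesssim_{\log n}B_j\min\{1,x_j\}+\mathcal R_j^2.$$
With $\vartheta=\min\{1,\nu(2r+d)/(sd)\}$,
$$B_j\min\{1,x_j\}\lesssim4^{-j\nu}x_j^\vartheta\le n^{-2r\vartheta/(2r+d)}=n^{-\alpha_*}.$$
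Summation is the adjoint of an isometry, so it is a contraction. Thus $\mathcal E(\widehat\mu_{\rm MB})$ is at most the sum of the $J+1=O(\log n)$ errors above, plus $\sum_{j>J}B_j\lesssim1/n$. ∎

By (3), the same bounds hold for the in-sample error used in Theorem 4(3).

## Appendix E: Proof of the Lower Bounds

### E.1 Notations and Setup

Let $\ell$ select the first $d$ coordinates. We suppress it from the notation. Divide $[0,1]^d$ into $K=h^{-d}$ equal cells with centers $v_c$. Fix a smooth $\chi$ supported in $(-1/2,1/2)^d$, with $0\le\chi\le\chi(0)=1$. For $\omega\in\{\pm1\}^K$, let
$$f_\omega(z)=\sum_c\omega_c\,\chi\big((z-v_c)/h\big).$$

Fix an integer $p>\max\{s,2\nu\}$, and let $e$ be the first basis vector of $\mathbb R^{d_y}$. For $0<\sigma\le1/(2p)$ and $0<\kappa\le1/2$, define
$$\Delta=2^{-p-1}\sum_{l=0}^p(-1)^l\binom pl\delta_{l\sigma e},\qquad P^0=|\Delta|+\tfrac12\delta_e,\qquad P_z^\omega=P^0+\kappa f_\omega(z)\Delta.$$
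Each $P_z^\omega$ is a probability measure. Let $m$ and $\mu_\Delta$ be the embeddings of $P^0$ and $\Delta$, and put $b=\kappa\mu_\Delta$. The CCME is then $m+f_\omega b$. We also use the orthogonal vectors
$$\bar m=\tfrac12\big(\phi(e)+\phi(0)\big),\qquad w=\tfrac12\big(\phi(e)-\phi(0)\big),$$
whose norms are positive constants depending only on $\nu$.

**Lemma 4.** *There is $c_1>0$ such that Assumption 3 holds whenever $\kappa\sigma^s\le c_1h^r$. Moreover,*
$$\sup_y|\mu_\Delta(y)|\lesssim\sigma^{2\nu},\qquad \|\mu_\Delta\|\asymp\sigma^\nu.$$

*Proof.* The measure $\Delta$ annihilates polynomials of degree below $p$, so $|\int g\,\mathrm d\Delta|\lesssim\sigma^s\|g\|_{C^s}$. The first claim follows from $\|f_\omega\|_{C^r}\lesssim h^{-r}$ and $R\ge2$.

The $p$-th directional derivative of the Gaussian in (1) is $O(U^{-p/2})$. The density of $U$ is $O(u^{\nu-1})$ and $p>2\nu$. Hence
$$|\mu_\Delta(y)|\lesssim\mathbb E\min\{1,(\sigma^2/U)^{p/2}\}\lesssim\sigma^{2\nu}.$$
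This also bounds $\|\mu_\Delta\|^2=\int\mu_\Delta\,\mathrm d\Delta$ from above.

For the lower bound, keep only $U\in[\sigma^2,2\sigma^2]$ in (1). This event has probability $\asymp\sigma^{2\nu}$. On it, the Gaussian Gram matrix of the points $l\sigma e$ ranges over a fixed compact set of positive definite matrices. ∎

### E.2 Proof of Theorem 3(2)

Let $V$ be uniform and $Y^0=0$, and reveal $Y^1$ for all $2n$ units. Changing one $\omega_c$ changes the sample law by $O(n\kappa^2/K)$ in Kullback–Leibler divergence. It changes the target only on cell $c$, by $\asymp\kappa^2\sigma^{2\nu}/K$ in squared $L_2(P_V)$ norm. Assouad's lemma [Tsy09, Theorem 2.12] therefore gives a risk $\gtrsim\kappa^2\sigma^{2\nu}$ whenever $n\kappa^2/K\lesssim1$.

First take $\sigma=1/(2p)$, $h\asymp n^{-1/(2r+d)}$, and $\kappa$ a small multiple of $h^r$. This gives $n^{-2r/(2r+d)}$. If $s>0$, next take $h\asymp n^{-1/d}$, $\sigma=h^{r/s}$, and $\kappa$ a small constant. This gives $n^{-2r\nu/(sd)}$. Both choices satisfy the condition of Lemma 4. ∎

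### E.3 Proof of Proposition 1

Draw $\omega$ uniformly. Write $\widehat f(v_c)=m+\omega_cb+\delta_c$, and let $\rho^2=K^{-1}\sum_c\mathbb E\|\delta_c\|^2$ be the averaged risk. We may assume $\rho<\infty$. Let $n_c$ count the observations at $v_c$, and set $S_c=\sum_{i:V_i=v_c}(\xi_i-m)$. Since $\mathbb En_c^2\le2(n/K)^2$ and $\|b\|^2\le K/n$,
$$\mathbb ES_c=0,\qquad \sum_c\mathbb E\,\omega_c\langle b,S_c\rangle=n\|b\|^2,\qquad \sum_c\mathbb E\|S_c\|^2\le3B^2n.\tag{6}$$

**Step 1: Comparing two samples.** Minimizing (2) is equivalent to maximizing
$$\mathcal G(f,S)=2\sum_c\langle f(v_c),S_c\rangle-\sum_cn_c\|f(v_c)-m\|^2-n\Lambda(f).$$
The supremum $\Gamma(S)=\sup_f\mathcal G(f,S)$ is finite, and $\mathcal G(\widehat f,S)\ge\Gamma(S)-1$.

Let $O$ be an orthogonal map with $Om=m$. Replacing $f$ by $Of$ leaves the last two terms of $\mathcal G$ unchanged. For any other sample $S'$ with the same design, it follows that
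$$\Gamma(S')\ge\mathcal G(O\widehat f,S')\ge\Gamma(S)-1+2\sum_c\langle O\widehat f(v_c),S_c'\rangle-2\sum_c\langle\widehat f(v_c),S_c\rangle.$$
Suppose that $S$ and $S'$ have the same law given the design, with any dependence between them. This law is finitely supported, so the terms in $\Gamma$ cancel in conditional expectation. By (6) and the Cauchy–Schwarz inequality,
$$\sum_c\mathbb E\,\omega_c\langle Ob,S_c'\rangle\le n\|b\|^2+\tfrac12+2\sqrt3\,B\rho\sqrt{nK}.\tag{7}$$

**Step 2: The coupling.** Given the design, first draw $S'$ from its marginal law. The variables $T_c=\langle Ob,S_c'\rangle$ are independent and centered. Let $\omega_c$ be the sign of $T_c$ minus a median of $T_c$, breaking ties at random so that $\omega_c$ is uniform. Then $\omega$ is uniform on $\{\pm1\}^K$. Draw the first sample given this $\omega$. Both samples have the required law.

A median $t$ of $T_c$ satisfies $|t|=|\mathbb E(T_c-t)|\le\mathbb E|T_c-t|$. Hence, given the design,
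$$\mathbb E\,\omega_cT_c=\mathbb E|T_c-t|\ge\tfrac12\mathbb E|T_c|.$$

**Step 3: The rotation.** There are orthogonal maps $O_\pm$ that fix $m$ and send $b^\perp$ to $\pm\|b^\perp\|u$. They satisfy $O_+b-O_-b=2\|b^\perp\|u$. By the triangle inequality and Step 2, one of them makes the left side of (7) at least
$$\tfrac12\|b^\perp\|\sum_c\mathbb E|\langle u,S_c\rangle|.$$

Given $(n_c,\omega_c)$ with $n_c\ge1$, let $T$ be the centered version of $\langle u,S_c\rangle$. Then $\mathbb ET^2\ge\gamma^2n_c$ and $\mathbb ET^4\le7B^4n_c^2$. Hölder's inequality gives, conditionally,
$$2\,\mathbb E|\langle u,S_c\rangle|\ge\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac{\gamma^3\sqrt{n_c}}{\sqrt7B^2}.$$
Similarly, $\mathbb E\sqrt{n_c}\ge(\mathbb En_c)^{3/2}/(\mathbb En_c^2)^{1/2}\ge\sqrt{n/(2K)}$. The left side of (7) is thus at least $c'(B,\gamma)\|b^\perp\|\sqrt{nK}$. Solving for $\rho$ proves the claim. ∎

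### E.4 Proof of Theorem 4(2)

Let $V$ be uniform on the centers $v_c$. Take $h\asymp n^{-s/(2r\nu+sd)}$, $\sigma=h^{r/s}$, and a small constant $\kappa$. By Lemma 4 these laws belong to $\mathcal P$, and
$$t_n:=\sqrt{K/n}\asymp\sigma^\nu\asymp n^{-\alpha_{\rm LS}/2},\qquad \|b\|\asymp\kappa t_n.$$
If the claim fails, there is a sequence of invariant estimators, with $n\to\infty$ and possibly varying $d_y$, whose worst-case risk is $o(t_n^2)$. Let $\Pi$ be the projection onto $\mathcal H_\circ$. Replacing $\xi_i$ by $\Pi\xi_i$ changes (2) by a constant. We verify the conditions of Proposition 1 for these responses in $\mathcal H_\circ$.

*The signal.* The estimator takes values in $\mathcal H_\circ$. The risk bound at $\omega\equiv1$ and $\omega\equiv-1$ therefore puts $m$ and $b$ within $o(t_n)$ of $\mathcal H_\circ$. By Lemma 4, $|\langle b,m\rangle|\lesssim\sigma^{2\nu}=o(t_n)$. Also $\|m-\bar m\|\to0$. Hence the component of $\Pi b$ orthogonal to $\Pi m$ has norm $(1+o(1))\|b\|$.

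*The noise.* The constant laws $Y^1=0$ and $Y^1=e$ belong to $\mathcal P$, so $\|\Pi w-w\|\to0$. Let $u$ be the normalized component of $\Pi w$ orthogonal to $\Pi m$. Since $w\perp\bar m$, we have $u-w/\|w\|\to0$ in norm. Thus $\langle\phi(Y^1),u\rangle$ equals $\pm\|w\|+o(1)$, each sign having probability $1/2$.

For either choice of $\widehat\mu_0$, the conditional variance of $\langle\xi_i,u\rangle$ is at least that of $\langle\phi(Y^1),u\rangle$. Moreover, $\|\xi_i\|\le2/\varepsilon$, and the law of $\xi_i$ at $v_c$ depends only on $\omega_c$.

Proposition 1 now bounds the root risk below by
$$c\kappa t_n-C\kappa^2t_n-t_n/K,$$
where $c,C>0$ do not depend on $\kappa$. For small fixed $\kappa$ this is $\gtrsim t_n$, because $K\to\infty$. This is a contradiction. ∎

### E.5 Proof of Theorem 4(3)

Let $V$ and $\omega$ be uniform. Fix a small $\kappa$ and take $\sigma=h^{r/s}$. Choose $h$ so that $n\sigma^{2\nu}=(1+o(1))\eta^2K$, where $\eta\le1$ is a constant to be chosen. No implicit constant below depends on $\eta$. Suppose that the averaged root in-sample risk $\rho$ is $o(\sigma^\nu)$. It suffices to derive a contradiction.

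**Step 1: Comparing two samples.** For the feature matrix $\Psi_\theta$, the fitted values are $S_\theta\xi$, where
$$S_\theta=\Psi_\theta(\Psi_\theta^\top\Psi_\theta+n\lambda I)^{-1}\Psi_\theta^\top,\qquad 0\preceq S_\theta\preceq I.$$
We use the pseudoinverse if $\lambda=0$. The selected matrix $S$ maximizes $\langle\xi,S_\theta\xi\rangle$ minus $n$ times the penalty on $\theta$, to within $1$.

Let $\xi'$ have the same law as $\xi$ given the design. Let $x$ be the conditional mean of $\xi'-\xi$ given $\omega$ and the first sample. Expand the quadratic form at $\xi'$, cancel the optimal values as in Appendix E.3, and apply Jensen's inequality. This gives
$$2\,\mathbb E\langle S\xi,x\rangle+\mathbb E\langle x,Sx\rangle\le1.\tag{8}$$

**Step 2: The coupling.** Set $\epsilon_i=1$ if $Y_i^1=e$, and $\epsilon_i=-1$ otherwise. These are independent uniform signs, independent of $\omega$ and the design. Since $\nu<1$, (1) gives $\|\phi(l\sigma e)-\phi(0)\|\lesssim\sigma^\nu$ for $l\le p$. Hence
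$$\xi_i=\bar m+\epsilon_iw+O(\sigma^\nu).$$

Let $T_c$ be the sum of the $n_c$ signs in cell $c$. If $\omega_cT_c<0$, flip a uniformly chosen set of $|T_c|$ majority signs. Otherwise change nothing. The new signs $\epsilon_i'$ have sum $\omega_c|T_c|$ and are exchangeable within the cell. They are therefore again independent and uniform given the design. Draw the second sample given these signs and a fresh $\omega'$.

Let $a_i$ be the conditional mean of $\epsilon_i'-\epsilon_i$. Then $x_i=a_iw+O(\sigma^\nu)$, and $|a_i|\le4|T_c|/n_c$ in cell $c$. Thus $\mathbb E\|a\|^2\le16K$ and $\mathbb E\|x\|^2\lesssim K$. Given the design and $\omega$, the mean of $a_i$ is $\omega_c\mathbb E[|T_c|\mid n_c]/n_c$. Since $\mathbb E[|T_c|\mid n_c]\gtrsim\sqrt{n_c}$ and $\int\chi>0$,
$$\mathbb Ea_i=0,\qquad \mathbb E\sum_ia_if_\omega(V_i)\gtrsim\sum_c\mathbb E\sqrt{n_c}\gtrsim\sqrt{nK}.\tag{9}$$

**Step 3: The quadratic term.** Put $g=b/\|b\|$ and $z_i=\langle\xi_i,g\rangle$. Lemma 4 gives $\|z\|\lesssim\sqrt n\,\sigma^\nu$. The vector $Sz$ has entries $\langle\widehat\mu(V_i),g\rangle$. It is therefore within $\sqrt n\rho$, in root mean square, of the vector with entries $\langle m,g\rangle+\|b\|f_\omega(V_i)$. By (9) and $\rho=o(\sigma^\nu)$,
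$$\mathbb E\,a^\top Sz\gtrsim\sigma^\nu\sqrt{nK}.$$
Since $|a^\top Sz|\le(a^\top Sa)^{1/2}\|z\|$, we obtain $\mathbb E\,a^\top Sa\gtrsim K$. Consequently,
$$\mathbb E\langle x,Sx\rangle\ge\tfrac12\|w\|^2\,\mathbb E\,a^\top Sa-Cn\sigma^{2\nu}\ge(c-C\eta^2)K.$$

**Step 4: The linear term.** Since $\mathbb Ex_i=0$, we may subtract $m$ from every fitted value. This gives
$$|\mathbb E\langle S\xi,x\rangle|\lesssim\sqrt n\,(\|b\|+\rho)\sqrt K\lesssim\eta K.$$
Inserting both bounds into (8) yields $(c-C\eta)K\le1$. This is false for small fixed $\eta$ and large $n$. ∎
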